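# On the Equivalence between Stochastic and Adversarial Private Learnability beyond Full Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Alon et al. (2019), Jung et al. (2020) and Fioravanti et al. (2024) proved that private learnability implies online learnability for increasingly general supervised problems. In all of these the learner sees its examples in full. We study learners whose observations depend on their actions, as in contextual bandits, partial monitoring and episodic reinforcement learning. First, we show that for every feedback model and every bounded loss, a problem is privately learnable from i.i.d. users if and only if it has a private no-regret learner against an oblivious adversary. The action space may be infinite, and no complexity measure is assumed to be finite. Second, we show that privacy is exactly the property that allows such a transfer: the i.i.d. behavior of an algorithm can be emulated on arbitrary sequences if and only if it can be emulated privately. Counterexamples show that the first result fails for joint differential privacy and for adaptive adversaries.

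## 1 Introduction

A guarantee for i.i.d. data usually says nothing about adversarial data. Thresholds on the line are easy to learn from a sample and impossible to learn online. *Differential privacy* (DP) changes this: a binary class is privately PAC learnable exactly when it is online learnable (Alon et al., 2019; Bun et al., 2020). Jung et al. (2020) asked how far this phenomenon extends, and proved that private learnability implies online learnability in multi-class classification and regression.

Their argument passes through a combinatorial dimension and assumes *full information*. Many online problems do not have this form. A recommender sees a reaction only to the item it showed, and a reinforcement learner sees only the trajectory of the policy it ran. A learner for such a problem must also decide what to observe, and its exploration may rely on the i.i.d. assumption as heavily as its predictions do. We ask whether privacy makes exploration robust as well, and we show that it does in every feedback model.

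### 1.1 Related works

Fioravanti et al. (2024) extended the implication from private to online learnability to partial classes and infinite label spaces, and Hanneke et al. (2025) extended it to list learning. Gonen et al. (2019) gave a black-box reduction for pure DP. Golowich and Livni (2021) showed that for binary classes the online learner can itself be private. All of these results assume full information. In the other direction, Golowich (2021) obtained private regression from online learnability under a growth condition. Moran et al. (2026) showed that online learnability does not imply private learnability for partial classes or for infinitely many labels.

Private learning with partial feedback has been studied in particular models, including bandits (Thakurta and Smith, 2013), linear contextual bandits (Shariff and Sheffet, 2018) and tabular reinforcement learning (Vietri et al., 2020). Without privacy, Foster et al. (2022) relate adversarial and stochastic decision making for convex model classes under general feedback. Their upper bound depends on the logarithm of the number of decisions, and thresholds show that some such dependence is needed. Our result shows that privacy can replace finiteness.

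Several of our tools have precedents. Lemma 4 is a version of a construction of Gravin et al. (2023). Averages of an arbitrary bounded sequence are known to repeat at a random scale (Drucker, 2013; Feige et al., 2017; Qiao and Valiant, 2019), and Proposition 5 is an analogue for the output law of a private algorithm. Its proof moves one sample point at a time, as Alon et al. (2019) do, and uses a second-moment computation familiar from the theory of spreadable sequences (Kallenberg, 2005). Joseph et al. (2019) resample users from a posterior given a transcript in the local model. Private aggregation of nearby distributions is usually done by correlated sampling (Bun et al., 2023; Kalavasis et al., 2023), and Lemma 9 is a direct substitute. Those two papers and Blanc et al. (2025) also give other characterizations of privacy for statistical tasks.

### 1.2 Main results and techniques

The paper makes three contributions.

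- In Section 3, we prove that every sequence looks stationary to a private algorithm. If two groups of users are selected at suitable random times, one entirely before the other, the algorithm has nearly the same law on both (Proposition 5).

- In Section 4, we turn any private learner for i.i.d. users into a private learner for adversarial users with the same feedback (Theorem 6). This gives the equivalence in the title (Corollary 7). The main obstacle is that an interactive learner cannot shuffle its users. We overcome it by replaying all earlier actions on new users before choosing each next action.

- In Section 5, we prove a converse for algorithms: online emulation and private emulation are possible for exactly the same algorithms (Theorem 13). We also show that the privacy notion and the adversary in Theorem 6 cannot be relaxed in the two most natural ways (Proposition 14).

The reduction is information-theoretic, since it evaluates the action probabilities of the given learner. Its additive cost is a tower function of the sample size, which is unavoidable.

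## 2 Preliminaries

All spaces are standard Borel and all maps are measurable.

### 2.1 Interactive PAC learning

A *feedback model* consists of a space $\mathcal Z$ of users, a space $\mathcal H$ of actions, and a map $\varphi:\mathcal H\times\mathcal Z\to\mathcal O$. Playing action $a$ on user $z$ reveals only the observation $\varphi(a,z)$. Any randomness in the response is part of $z$.

In supervised learning, $a$ is a hypothesis, $z$ is a labeled example and $\varphi(a,z)=z$. In contextual bandits, $a$ is a policy and $\varphi$ returns the context and the loss of the chosen arm. In episodic reinforcement learning, $z$ is an environment with its random seed and $\varphi$ returns a trajectory.

An *$m$-round algorithm* $A$ meets users $S=(z_1,\dots,z_m)$ in order. In round $i$ it draws $a_i\sim\kappa_i(\cdot\mid a_{1:i-1},o_{1:i-1})$ and observes $o_i=\varphi(a_i,z_i)$. At the end it draws an output $a_{m+1}$ from a kernel $\kappa_{m+1}$. The output may lie in any space, and $A$ is a *learner* if the output is an action. The *trace* of $A$ is $(a_1,\dots,a_{m+1})$. We write $Q_S$ for its law, and $Q_D=\mathbb E_{S\sim D^m}Q_S$ for a distribution $D$ over users.

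**Definition 1 (Learning problem).** A problem consists of a feedback model, a loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$, and a collection of *scenarios* $(\mathcal P,c)$. Here $\mathcal P$ is a convex set of distributions over $\mathcal Z$ and $c:\mathcal Z\to[0,1]$ is a benchmark. A learner is *$\alpha$-accurate* if, for every scenario and every $D\in\mathcal P$,

$$\mathbb E_{S\sim D^m,\,z\sim D}\big[\ell(a_{m+1},z)-c(z)\big]\le\alpha .$$

The learner is not told the scenario. Agnostic learning has one scenario for each comparator $h$, with $c=\ell(h,\cdot)$ and all distributions allowed. Realizable and well-specified problems restrict $\mathcal P$ to the distributions consistent with a fixed target. Convexity says that a mixture of allowed user populations is allowed.

### 2.2 Differential privacy

**Definition 2 (Differential privacy).** An algorithm is *$(\epsilon,\delta)$-DP* if $Q_S(E)\le e^\epsilon Q_{S'}(E)+\delta$ for every event $E$ and all $S,S'$ that differ in one user.

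The actions and the output are thus public, and the observations are not. This is the usual notion for bandits. It also covers contextual algorithms that compute their policies from privately released statistics. For a batch learner with full information, which plays dummy actions until the end, it is ordinary DP.

**Definition 3 (Private learnability).** A problem is *privately learnable* if for every $\alpha>0$ there are $m$, $\epsilon<\infty$ and $\delta\le\alpha/m^2$ for which some $m$-round $(\epsilon,\delta)$-DP learner is $\alpha$-accurate.

The customary definition, with constant $\epsilon$ and negligible $\delta$, implies this one.

### 2.3 Online learning

An *oblivious adversary* chooses a scenario $(\mathcal P,c)$ and distributions $D_1,\dots,D_T\in\mathcal P$. The users $z_t\sim D_t$ are drawn independently. A $T$-round algorithm that plays $b_1,\dots,b_T$ has *regret*

$$\mathbb E\sum_{t=1}^T\big[\ell(b_t,z_t)-c(z_t)\big].$$

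In the agnostic case the $D_t$ may be point masses, so this is the usual regret on an arbitrary sequence. A problem is *online learnable* if worst-case regret $o(T)$ is achievable.

### 2.4 Additional notation

We write $\mathrm{TV}$ for total variation distance and use its joint convexity freely. For a law $P$ and kernels $\Gamma,\Gamma'$,

$$\mathrm{TV}(P\otimes\Gamma,P\otimes\Gamma')=\mathbb E_{x\sim P}\,\mathrm{TV}(\Gamma(x),\Gamma'(x)).\tag{1}$$

Let $\mathrm{twr}_0(x)=x$ and $\mathrm{twr}_{k+1}(x)=2^{\mathrm{twr}_k(x)}$. For a sequence $z$ and a set of rounds $R$, let $z(R)$ be the empirical distribution of $(z_t)_{t\in R}$.

A *panel* $G=(G_1,\dots,G_m)$ consists of $m$ lists of $n$ users each. The users in $G_j$ have *role* $j$. Let $Q_G$ be the average of $Q_S$ over $S\in G_1\times\dots\times G_m$.

## 3 A link between adversarial and stationary sequences

We begin with a random sequence of times whose short subsequences all have nearly the same law. Appendix A contains a proof.

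**Lemma 4 (Indistinguishable times).** Let $N\ge k\ge2$, $\zeta\in(0,1)$ and $\beta=\lceil 2k/\zeta\rceil+1$. There are an integer $W_0\le\mathrm{twr}_k(4N\log_2\beta)$, a random sequence $\tau_1<\dots<\tau_N$ in $[W_0]$, and a law $\lambda$ such that, for all $r_1<\dots<r_k$, the law of $(\tau_{r_1},\dots,\tau_{r_k})$ is within $\zeta$ of $\lambda$ in total variation.

Let $N$ be a multiple of $n$, and split $[N]$ into consecutive *blocks* $I_1,I_2,\dots$ of size $n$. Draw $\tau$ from Lemma 4 with $k=m+1$ and $\zeta=1/(2n)$. Given users $z_1,\dots,z_{W_0}$ and a tuple $b=(b_1,\dots,b_m)$ of distinct block numbers, let $G(b)$ be the panel whose $j$-th list is $(z_{\tau_r})_{r\in I_{b_j}}$. Two tuples $b,b'$ have the same *order type* if $b_i<b_j$ exactly when $b'_i<b'_j$.

**Proposition 5 (Stationarity).** Let $A$ be an $m$-round $(\epsilon,\delta)$-DP algorithm. Suppose that $b,b'$ have the same order type and $\max b<\min b'$. Then, for every sequence $z_1,\dots,z_{W_0}$,

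$$\mathbb E_\tau\,\mathrm{TV}\big(Q_{G(b)},Q_{G(b')}\big)\le m\Big(\delta+\sqrt{e^\epsilon/n}\Big).$$

*Proof.* Change $b$ into $b'$ one coordinate at a time, in decreasing order of $b_j$. It suffices to bound the cost of one step by $\delta+\sqrt{e^\epsilon/n}$.

Suppose the step moves role $j$ from block $I$ to block $I'$. Roles that have already moved lie after $I'$, and the remaining roles lie before $I$. By convexity we may fix the indices $w$ chosen for these $m-1$ other roles.

For $r\in I\cup I'$, let $P_r$ be the trace law when role $j$ is filled by $z_{\tau_r}$ and the other roles by the users at times $\tau_w$. Let $P_0$ be the same law with the fixed user $z_1$ in role $j$. By privacy, the measure $\min(P_r,e^\epsilon P_0)$ has mass at least $1-\delta$. Let $v_r$ be its density with respect to $P_0$. Put $\chi_r=1$ on $I$ and $\chi_r=-1$ on $I'$. Then

$$\mathrm{TV}\Big(\frac1n\sum_{r\in I}P_r,\ \frac1n\sum_{r\in I'}P_r\Big)\le\delta+\frac1{2n}\Big\|\sum_r\chi_rv_r\Big\|_{L_2(P_0)}.\tag{2}$$

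Since $0\le v_r\le e^\epsilon$ and $\int v_r\,dP_0\le1$, every inner product $\langle v_r,v_s\rangle$ lies in $[0,e^\epsilon]$. For $r\ne s$, it is a function of the increasing $(m+1)$-tuple of times indexed by $w\cup\{r,s\}$. This function is the same for all pairs $r,s$, because all of $I\cup I'$ lies in one gap of $w$.

By Lemma 4, there is therefore a number $\mu\ge0$ with $|\mathbb E\langle v_r,v_s\rangle-\mu|\le e^\epsilon\zeta$ for all $r\neq s$. As $\sum_{r\ne s}\chi_r\chi_s=-2n$,

$$\mathbb E\Big\|\sum_r\chi_rv_r\Big\|^2\le 2ne^\epsilon-2n\mu+4n^2e^\epsilon\zeta\le4ne^\epsilon .$$

Take expectations in (2) and apply Jensen's inequality. ∎

The condition on order types matters. A private algorithm can test whether its users arrive in sorted order, by releasing a noisy count of the ascents among disjoint pairs. It can then misbehave on sorted inputs at almost no cost in i.i.d. accuracy. A batch algorithm can be repaired by shuffling its input. An interactive algorithm cannot, because its $j$-th action depends on the responses of its first $j-1$ users.

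## 4 Private learnability implies online learnability under any feedback

This section proves our main result.

**Theorem 6 (From i.i.d. users to adversarial users).** Consider any problem, and let $A$ be an $m$-round, $(\epsilon,\delta)$-DP, $\alpha$-accurate learner for it. Let $\eta\in(0,1)$ and $\epsilon',\delta'\in(0,1]$. For every $T$ there is an $(\epsilon',\delta')$-DP algorithm in the same feedback model whose regret against every oblivious adversary is at most

$$(\alpha+4m^2\delta+5\eta)\,T+2W,\qquad\text{where}\quad W\le \mathrm{twr}_{m+1}\big(\mathrm{poly}(m,e^\epsilon,1/\eta)\big)\cdot\frac{\ln(e/\delta')}{\epsilon'} .$$

The algorithm depends on the loss and the scenarios only through $A$.

**Corollary 7 (Equivalence).** For every problem the following are equivalent.

1. The problem is privately learnable.
2. There are $(T^{-1/4},e^{-\sqrt T})$-DP algorithms with regret $o(T)$ against oblivious adversaries.
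3. There are $(T^{-1/4},e^{-\sqrt T})$-DP algorithms with regret $o(T)$ on i.i.d. users.

In particular, every privately learnable problem is online learnable.

*Proof.* Assume 1, fix $\alpha\in(0,1)$, and apply Theorem 6 with $\eta=\alpha$. The stated privacy parameters give $W=O_\alpha(T^{3/4})$, so the optimal private regret is at most $10\alpha T+o(T)$. Since $\alpha$ is arbitrary, 2 follows. Statement 3 is a special case of 2.

Assume 3. Run the $T$-round algorithm and output one of its actions uniformly at random. This preserves privacy, and the excess risk is the regret divided by $T$. Since $T^2e^{-\sqrt T}\to0$, statement 1 follows. ∎

With $\varphi(a,z)=z$, this recovers the qualitative implications of Alon et al. (2019) and Fioravanti et al. (2024), and that of Jung et al. (2020) for multi-class and agnostic regression learners.

### 4.1 Simulating an interaction out of order

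We first show how to sample a trace when the users do not arrive in the order of their roles. Two lemmas are needed, and both are proved in Appendix B.

**Lemma 8 (The next action is computable from feedback).** Let $G$ be a panel and $i\le m$. Under $Q_G$, the conditional law of $a_{i+1}$ given $a_{1:i}$ has a version $\Pi_i^G(\cdot\mid a_{1:i})$ that is a fixed measurable function of $a_{1:i}$ and the observations $(\varphi(a_j,z))_{j\le i,\,z\in G_j}$.

Each user in the panel is thus queried at most once. Once $a_{1:i}$ is known, the queries can be made in any order.

**Lemma 9 (Private aggregation).** Let $\xi\in(0,1)$ and $K=\lceil\ln(e/\delta')/(\xi\epsilon')\rceil$. There is a map $\mathrm{Agg}$ from $K$-tuples of distributions to distributions on the same space with the following properties.

1. Sampling from $\mathrm{Agg}(P_1,\dots,P_K)$ is $(\epsilon',\delta')$-DP with respect to replacing one $P_k$.
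2. For every distribution $P^*$, we have $\mathrm{TV}(\mathrm{Agg}(P_1,\dots,P_K),P^*)\le2\xi+\frac1K\sum_k\mathrm{TV}(P_k,P^*)$.

> **Algorithm 1: Replay**
>
> 1. Draw $a_1\sim\kappa_1$.
> 2. For each stage $i=1,\dots,m$:
>    - Meet $K$ panels $G^{i,1},\dots,G^{i,K}$ of new users, in any order fixed in advance.
>    - Play $a_j$ on each user of role $j\le i$. Play $a_1$ on the other users and ignore their responses.
>    - Compute $P_k=\Pi_i^{G^{i,k}}(\cdot\mid a_{1:i})$ for each $k$, and draw $a_{i+1}\sim\mathrm{Agg}(P_1,\dots,P_K)$.
> 3. Output $(a_1,\dots,a_{m+1})$.

**Lemma 10 (Guarantees of Replay).** For any algorithm $A$, Replay is $(\epsilon',\delta')$-DP. For fixed users, let $P$ be the law of its output. Then every trace law $Q^*$ with first marginal $\kappa_1$ satisfies

$$\mathrm{TV}(P,Q^*)\le2m\xi+\frac2K\sum_{i=1}^m\sum_{k=1}^K\mathrm{TV}(Q_{G^{i,k}},Q^*).$$

*Proof.* Write $P=\kappa_1\otimes\Gamma_1\otimes\dots\otimes\Gamma_m$, where $\Gamma_i$ is the kernel used in stage $i$. Replacing one user affects only one $\Gamma_i$, and for each prefix $a_{1:i}$ it changes only one input of $\mathrm{Agg}$. Lemma 9, post-processing and averaging over the prefix show that the output is private. The actions played are a function of the output, so the whole trace of Replay is private.

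Let $\Pi_i^*$ be the conditional kernels of $Q^*$. Consider the hybrids that use $\Pi^*$ for an initial segment of stages and $\Gamma$ afterwards. By (1),

$$\mathrm{TV}(P,Q^*)\le\sum_i\mathbb E_{a_{1:i}\sim Q^*}\mathrm{TV}(\Gamma_i,\Pi_i^*).$$

Fix a panel $G$, and let $\nu$ and $\nu^*$ be the laws of $a_{1:i}$ under $Q_G$ and $Q^*$. By (1) and the triangle inequality,

$$\mathbb E_{\nu^*}\mathrm{TV}(\Pi_i^G,\Pi_i^*)\le\mathrm{TV}(\nu^*\otimes\Pi_i^G,\nu\otimes\Pi_i^G)+\mathrm{TV}(\nu\otimes\Pi_i^G,\nu^*\otimes\Pi_i^*)\le2\,\mathrm{TV}(Q_G,Q^*).$$

Combining these bounds with part 2 of Lemma 9 finishes the proof. ∎

### 4.2 The online algorithm

Set

$$n=\Big\lceil\frac{64m^4e^\epsilon}{\eta^2}\Big\rceil,\qquad M=\Big\lceil\frac{m^2}\eta\Big\rceil,\qquad N=(m^2+M)n,\qquad\xi=\frac\eta{8m}.$$

Take $\tau$ and $W_0$ as in Section 3, and $K$ as in Lemma 9. Let $\rho=\lceil m^2nK/\eta\rceil$ and $W=W_0\rho$. The number $W_0$ does not depend on $\epsilon'$ or $\delta'$, so $W$ satisfies the bound in Theorem 6.

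The first $m^2$ blocks of $[N]$ are used for exploration. We call the last $M$ blocks *test blocks* and their elements *test indices*. Before each round $t$, the algorithm announces a trace $y_t$ of $A$. A given map $\psi$ turns traces into actions.

> **Algorithm 2: Online emulation of $A$**
>
> 1. Independently draw $\tau$, a uniform permutation $\pi$ of $[m]$, and a uniform test index $r^*$.
> 2. Divide time into epochs of $\rho$ rounds. Independently in each complete epoch, assign the labels $(r,k)\in[m^2n]\times[K]$ to distinct rounds uniformly at random.
> 3. For each $u=0,\dots,\lfloor T/\rho\rfloor-W_0$, run an independent copy of Replay. In its panel $G^{i,k}$, role $j$ is filled by the users at the rounds labeled $(r,k)$ in epoch $u+\tau_r$, for $r\in I_{(i-1)m+\pi(j)}$.
> 4. Throughout epoch $u+\tau_{r^*}$, announce the output of copy $u$ as $y_t$. In all remaining rounds announce a default trace.
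> 5. In a round used by a copy, play the action that the copy requests. Otherwise play $\psi(y_t)$.

This schedule is feasible. A round labeled $(r,k)$ in epoch $e$ can be used only by copy $e-\tau_r$. Since $\tau$ is increasing, each copy completes a stage before starting the next, and it finishes before its output is needed.

The algorithm has a guarantee that does not mention any loss.

**Definition 11 (Online emulation).** Consider a $T$-round algorithm that announces a trace $y_t$ of $A$ before each round $t$. It is a *$(\gamma,N_0)$-online emulator* of $A$ if there is a random set $R\subseteq[T]$, with $|R|\ge N_0$ and with a law that does not depend on the users, such that for every $z\in\mathcal Z^T$ the following two laws are within $\gamma$ in total variation:

- the law of $(y_t,t)$, where $t$ is uniform in $[T]$;
- the law of $(y,t)$, where, given $R$, the trace $y\sim Q_{z(R)}$ and the uniform round $t\in R$ are independent.

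In the second experiment, $A$ is trained and tested on the same distribution. In the first, the announcement is computed from the past of an arbitrary sequence.

**Theorem 12 (Private algorithms can be emulated online).** Let $A$ be an $m$-round $(\epsilon,\delta)$-DP algorithm and let $T\ge W$. Then Algorithm 2 is $(\epsilon',\delta')$-DP, plays $\psi(y_t)$ in all but at most $\eta T$ rounds, and is a $(2m^2\delta+\eta+W/T,\ m^2/\eta)$-online emulator of $A$.

*Proof.* Condition on the randomness in steps 1 and 2, which does not depend on the users. The copies are then independent and use disjoint rounds, and all actions and announcements are functions of their outputs. Privacy follows from Lemma 10. Each complete epoch has $m^2nK\le\eta\rho$ labeled rounds, which gives the second claim.

For the third claim, fix $z\in\mathcal Z^T$. We first analyze a single copy $u$, whose output we denote by $y^u$.

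*The reference law.* For the analysis only, draw for each test index $r$ an independent uniform round $t_r$ in epoch $u+\tau_r$. Let $R_u$ be the set of these $Mn$ rounds. Also draw a tuple $b'$ of $m$ distinct test blocks, uniformly among those with the order type of $(\pi(1),\dots,\pi(m))$. Let $G'$ be the panel with lists $(z_{t_r})_{r\in I_{b'_j}}$.

Since $\pi$ is uniform, $b'$ is uniform over all tuples of distinct test blocks and is independent of $(\tau,R_u)$. Moreover, $m$ independent uniform draws from $R_u$ fall in distinct blocks with probability at least $1-m^2/(2M)$. Hence

$$\mathrm{TV}\big(\mathbb E[Q_{G'}\mid\tau,R_u],\,Q_{z(R_u)}\big)\le\eta/2.\tag{3}$$

*Each panel is close to the reference.* Fix $i$ and $k$, and condition on $(\pi,b')$. Given $\tau$, the rounds that make up $G^{i,k}$ and $G'$ are independent and uniform in distinct epochs. So this pair of panels can also be generated in two steps. First form a sequence $\bar z_1,\dots,\bar z_{W_0}$ by picking one uniform user from each of the epochs $u+1,\dots,u+W_0$. Then draw $\tau$ independently and take the panels $G(b)$ and $G(b')$ of $\bar z$, where $b_j=(i-1)m+\pi(j)$.

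The tuples $b$ and $b'$ have the same order type, and $\max b<\min b'$. Applying Proposition 5 for each value of $\bar z$ gives

$$\mathbb E\,\mathrm{TV}(Q_{G^{i,k}},Q_{G'})\le m\Big(\delta+\sqrt{e^\epsilon/n}\Big).$$

This bound concerns one panel at a time, so dependence between the panels plays no role.

*The output is close to the reference.* Let $P_u$ be the law of $y^u$ given the schedule. Lemma 10 with $Q^*=Q_{G'}$ yields

$$\mathbb E\,\mathrm{TV}(P_u,Q_{G'})\le2m\xi+2m^2\delta+2m^2\sqrt{e^\epsilon/n}\le2m^2\delta+\eta/2 .$$

By convexity and (3),

$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(y^u\mid\tau,R_u),\,Q_{z(R_u)}\big)\le2m^2\delta+\eta.\tag{4}$$

*Averaging over copies.* Now draw $u$ uniformly, and put $R=R_u$ and $t=t_{r^*}$. The law of $R$ does not depend on $z$, and $|R|\ge m^2/\eta$. The copies never use $r^*$. Hence, given $(u,\tau,R)$, the round $t$ is uniform in $R$ and independent of $y^u$. By (4), the law of $(y^u,t)$ is within $2m^2\delta+\eta$ of the second law in Definition 11.

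On the other hand, $y^u=y_t$. Given all the randomness of the algorithm, $t$ is uniform over a set of $(\lfloor T/\rho\rfloor-W_0+1)\rho\ge T-W$ rounds. So the law of $(y^u,t)$ is within $W/T$ of the first law in Definition 11. ∎

*Proof of Theorem 6.* If $T<W$, a constant action meets the bound. Otherwise run Algorithm 2 with $\psi(y)$ equal to the last coordinate of $y$. For fixed users, the function $g(y,t)=\ell(\psi(y),z_t)-c(z_t)$ takes values in $[-1,1]$. Apply Theorem 12 and average over the users. The regret divided by $T$ is at most

$$\eta+2(2m^2\delta+\eta+W/T)+\mathbb E\,g(y,t),$$

where $s_1,\dots,s_m,t$ are independent and uniform in $R$, and $y\sim Q_{(z_{s_1},\dots,z_{s_m})}$.

Given $R$, these $m+1$ indices are distinct except with probability at most $m^2/|R|\le\eta$. When they are distinct, the corresponding users are independent. Hence the law of $(z_{s_1},\dots,z_{s_m},z_t)$ is within $\eta$ of $D_R^{m+1}$, where $D_R=|R|^{-1}\sum_{s\in R}D_s$. By convexity $D_R\in\mathcal P$, so the accuracy of $A$ gives $\mathbb E\,g(y,t)\le\alpha+2\eta$. Summing the terms proves the theorem. ∎

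## 5 Online emulation implies private emulation

Online learnability alone does not imply private learnability, even with full information (Moran et al., 2026). We show that the stronger conclusion of Theorem 12 does imply privacy. We then examine the limits of Theorem 6.

### 5.1 An equivalence for algorithms

**Theorem 13 (Online and private emulation are equivalent).** Let $A$ be any $m$-round algorithm in any feedback model. The following are equivalent.

1. For all $\gamma>0$ and $N_0$, $A$ has a $(\gamma,N_0)$-online emulator, which need not be private.
2. For every $\gamma>0$ there is a constant $C$ with the following property. For all $\epsilon',\delta'\in(0,1]$, there is an $(\epsilon',\delta')$-DP algorithm with at most $C\ln(e/\delta')/\epsilon'$ rounds whose output law, on i.i.d. users from any $D$, is within $\gamma$ of $Q_D$.

The idea is that a trace carrying too much information identifies one of its users. In an i.i.d. experiment that user comes after the test round half of the time. An online algorithm cannot identify a user who has not yet arrived.

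*Proof.* Throughout, we may assume $\gamma<1$.

Assume 2. Take a private emulator $A'$ with error $\gamma$, with $\epsilon'=1$, and with $\delta'$ so small that its number of rounds $m'$ satisfies $m'^2\delta'\le\gamma$. Apply Theorem 12 to $A'$ with $\eta\le\min(\gamma,1/N_0)$ and $T\ge W/\gamma$, and announce only the output coordinate of each trace. This is a $(5\gamma,N_0)$-online emulator of $A$, which proves 1.

Assume 1. Take a $(\gamma,m^2/\gamma)$-online emulator with horizon $T$, and let $L=mT^m/\gamma$. Fix a finitely supported $D$. The finitely many laws $Q_S$ with $S\in\mathrm{supp}(D)^m$ have densities $q(y\mid S)$ with respect to a common measure. Let $q_i(y\mid S_{1:i})$ be the average of $q(y\mid S)$ over $S_{i+1:m}\sim D^{m-i}$. In particular, $q_0$ is the density of $Q_D$.

Say that $y$ *jumps* at $S_{1:i}$ if $q_i(y\mid S_{1:i})>L\,q_{i-1}(y\mid S_{1:i-1})$. Let $p$ be the probability that $y$ jumps at some prefix of $S$, when $S\sim D^m$ and $y\sim Q_S$.

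*Jumps are rare.* Draw $z\sim D^T$. Say that $y$ *exposes* round $s$ if it jumps at $(z_{s_1},\dots,z_{s_i})$ for some $i\le m$ and some distinct rounds $s_1,\dots,s_i$ with $s_i=s$. Let $E_z$ be the set of pairs $(y,t)$ such that $y$ exposes some round $s\ge t$.

For $s\ge t$, the user $z_s$ is independent of $\big(y_t,(z_r)_{r\ne s}\big)$. By Markov's inequality, $y_t$ jumps at a given tuple ending in $s$ with probability at most $1/L$. There are at most $mT^m$ tuples. So $E_z$ has probability at most $\gamma$ in the first experiment of Definition 11.

In the second experiment, generate $y$ from independent uniform rounds $s_1,\dots,s_m\in R$. These rounds and $t$ are distinct with probability at least $1-\gamma$. On that event, the tuple $(z_{s_1},\dots,z_{s_m},y)$ has the law of $(S,y)$ and is independent of the rounds. A first jump then occurs with probability $p$, and by symmetry its round is later than $t$ with probability $1/2$. So $E_z$ has probability at least $p/2-\gamma$.

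For each $z$, the two probabilities differ by at most $\gamma$. Averaging over $z$ gives $p\le6\gamma$.

*Panels concentrate.* If there is no jump, then $q(y\mid S)\le L^mq_0(y)$. Hence the truncation $\tilde q=\min(q,L^mq_0)$ removes expected mass at most $p$. It also satisfies $\mathbb E_S\,\tilde q(y\mid S)^2\le L^mq_0(y)^2$. For independent samples $S^1,\dots,S^n$ with $n=\lceil L^m/\gamma^2\rceil$, bounding the standard deviation at each $y$ and integrating gives

$$\mathbb E\,\mathrm{TV}\Big(\frac1n\sum_rQ_{S^r},\,Q_D\Big)\le p+\frac12\sqrt{L^m/n}\le7\gamma .$$

Let $G$ be a panel of i.i.d. users. Shifting its lists cyclically expresses $Q_G$ as an average of such $n$-term averages. Therefore $\mathbb E\,\mathrm{TV}(Q_G,Q_D)\le7\gamma$.

*The private emulator.* Run Replay on i.i.d. users with this $n$ and with $\xi=\gamma$. It takes $m^2nK$ rounds, and $n$ does not depend on $D$, $\epsilon'$ or $\delta'$. By Lemma 10 it is $(\epsilon',\delta')$-DP, and its output law is within $16m\gamma$ of $Q_D$.

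Finally, let $D$ be arbitrary, and let $\hat D$ be the empirical distribution of $N'$ draws from it. For every fixed $k$, the law $\mathbb E\hat D^k$ is within $k^2/N'$ of $D^k$. Apply the bound to $\hat D$, average, and let $N'\to\infty$. This gives the same bound for $D$, and rescaling $\gamma$ proves 2. ∎

### 5.2 Limits of the reduction

In contextual problems one sometimes asks only for *joint* DP. There each user sees the deployed policy only at their own context. The requirement is that the views of all other users, together with the final output, be private with respect to that user. Separately, one may ask for regret against an *adaptive* adversary, who chooses $z_t$ after seeing the earlier actions. Theorem 6 survives neither change.

**Proposition 14 (Two separations).**

1. There is a problem that is learnable under joint DP, with parameters as in Definition 3, on which every algorithm has regret at least $T-2$ against some oblivious adversary.
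2. There is a privately learnable problem on which, for every algorithm, an adaptive adversary forces total loss $T$ while some fixed action has total loss $0$.

The proof is in Appendix C. The first problem is privately learnable with full information, and it is non-privately learnable with its own feedback. By Corollary 7 it is not privately learnable with its own feedback. No full-information lower bound could give this conclusion.

The tower in Theorem 6 is also necessary. Thresholds on $2^d$ points have a $(1,1/(100m^2))$-DP learner with small constant error and $m=\tilde O(\log^*d)$ samples (Cohen et al., 2023). A random binary search forces $d/2$ expected mistakes in $d$ rounds. A regret bound of $T/4+2W$ therefore requires $W\ge d/8$, which is a tower of height $m^{1-o(1)}$.

## 6 Discussion

Under differential privacy, i.i.d. users and obliviously chosen users make the same problems learnable, whatever the loss and the feedback. The proof uses no dimension theory. It rests on the fact that a private algorithm cannot distinguish suitably chosen earlier users from later ones, and Theorem 13 shows that this kind of transfer characterizes privacy.

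Several questions remain. First, our reduction evaluates likelihoods, and we do not know whether sampling access to the learner suffices under partial feedback. Second, it would be useful to identify the feedback models in which adaptive adversaries can be handled. Finally, the tower comes from thresholds, so one may hope for polynomial overhead in structured models or under stronger privacy notions.

## Broader Impact

The results concern what is possible in principle. The size of the constants rules out direct use of the algorithms.

## A Section 3 details

*Proof of Lemma 4.* Let $w_0=N$ and $w_{j+1}=2\beta^{w_j+1}$. We construct, by induction on $j$, a random increasing sequence of length $N$ in $[w_j]$ whose $j$-term subsequences are all within $2j/(\beta-1)$ of a common law. For $j=0$, take $(1,\dots,N)$.

Let $\sigma$ be the sequence at level $j$. Given $\sigma$, independently draw $U$ uniformly from $[\beta^{w_j+1}]$ and each $X_r$ uniformly from the integers in $(\beta^{\sigma_r},2\beta^{\sigma_r}]$. Put $\tau_r=U+X_r$. Since $\beta\ge2$, this sequence is increasing and lies in $[w_{j+1}]$.

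Fix $r_0<\dots<r_j$. A fixed bijection maps $(\tau_{r_0},\dots,\tau_{r_j})$ to

$$(U+X_{r_0},\ X_{r_1}-X_{r_0},\ \dots,\ X_{r_j}-X_{r_0}).$$

Condition on $\sigma$ and $X_{r_0}$. The coordinates above are then the independent uniform variables $U,X_{r_1},\dots,X_{r_j}$, each shifted by at most $2\beta^{\sigma_{r_0}}$. The lengths of their ranges are distinct powers of $\beta$, all larger than $\beta^{\sigma_{r_0}}$. Removing the shifts therefore changes the law by at most $2\sum_{i\ge1}\beta^{-i}=2/(\beta-1)$.

The unshifted tuple is obtained from $(\sigma_{r_1},\dots,\sigma_{r_j})$ by a kernel that does not depend on the indices. The induction hypothesis completes the step. At level $k$ the error is at most $\zeta$, and we set $W_0=w_k$.

For the size bound, let $\Lambda=\log_2\beta\ge1$ and $x_j=4\Lambda w_j$. Since $w_j\ge2$,

$$\log_2x_{j+1}=3+\log_2\Lambda+\Lambda(w_j+1)\le x_j .$$

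Hence $w_k\le\mathrm{twr}_k(4\Lambda N)$. ∎

## B Section 4 details

### B.1 Proof of Lemma 8

For $r\in[n]^m$, let $S_r$ be the sample whose $j$-th user is the $r_j$-th member of $G_j$. Let $o^r_j$ be the response of that user to $a_j$. For $j\le i$, define

$$\nu_j(\cdot\mid a_{1:j-1})=n^{-m}\sum_r\kappa_j(\cdot\mid a_{1:j-1},o^r_{1:j-1}),\qquad\omega(r)=\prod_{j=1}^i\frac{d\kappa_j(\cdot\mid a_{1:j-1},o^r_{1:j-1})}{d\nu_j(\cdot\mid a_{1:j-1})}(a_j).$$

On standard Borel spaces, these derivatives can be chosen jointly measurable in the actions and observations.

Under $Q_{S_r}$, the prefix $a_{1:i}$ has density $\omega(r)$ with respect to $\nu_1\otimes\dots\otimes\nu_i$, and this measure does not depend on $r$. By Bayes' rule we may take

$$\Pi_i^G(\cdot\mid a_{1:i})=\frac{\sum_r\omega(r)\,\kappa_{i+1}(\cdot\mid a_{1:i},o^r_{1:i})}{\sum_r\omega(r)},$$

with a fixed default when the denominator is zero. Only the actions $a_{1:i}$ and the stated observations appear in this formula. ∎

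### B.2 Proof of Lemma 9

Let $\omega_j=\min(1,\delta'e^{\epsilon'(j-1)})$ and $J=\lceil\ln(1/\delta')/\epsilon'\rceil$. Then $\omega_j=1$ for $j>J$. The choice of $K$ gives $J/K\le\xi$ and $1/(K\xi)\le\epsilon'$.

For $x\in[0,\infty)^K$ with sorted entries $x_{(1)}\ge\dots\ge x_{(K)}$, put $F(x)=\sum_j\omega_jx_{(j)}$. The function $F$ is positively homogeneous. It is also nondecreasing and $1$-Lipschitz in each coordinate.

Let $p=(p_1,\dots,p_K)$ be densities of $P_1,\dots,P_K$ with respect to a common measure, and set $f=(1-\xi)F(p)/K$. By homogeneity, the measure with density $f$ does not depend on the dominating measure. Its mass is at most $1-\xi$. Give the remaining mass to a new symbol $\bot$. The distribution $\mathrm{Agg}(P_1,\dots,P_K)$ is obtained by replacing $\bot$ with a fixed point of the space. This replacement preserves both claims, so we prove them before it is made.

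*Privacy.* Let $p'$ differ from $p$ in one coordinate. For $j\ge2$, we have $p'_{(j)}\le p_{(j-1)}$ and $\omega_j\le e^{\epsilon'}\omega_{j-1}$. Hence

$$F(p')\le e^{\epsilon'}F(p)+\delta'p'_{(1)}.$$

Since $\int p'_{(1)}\le K$, every set $E$ satisfies $\int_Ef'\le e^{\epsilon'}\int_Ef+\delta'$.

By monotonicity and the Lipschitz property, $|\int F(p)-\int F(p')|\le1$. So the probability of $\bot$ changes by at most $1/K$. That probability is at least $\xi$, so it changes by a factor of at most $1+1/(K\xi)\le e^{\epsilon'}$. Adding the two bounds proves part 1.

*Accuracy.* Choose the common measure to dominate $P^*$ as well, and let $p^*$ be the density of $P^*$. Put $q_k=\min(p_k,p^*)$ and $\bar q=\frac1K\sum_kq_k$. Then $F(p)\ge F(q)\ge K\bar q-Jp^*$, and so

$$p^*-f\le p^*-(1-\xi)(\bar q-\xi p^*).$$

The right side is nonnegative, because $\bar q\le p^*$. Also $\int\bar q=1-\frac1K\sum_k\mathrm{TV}(P_k,P^*)$. The total variation distance to $P^*$ equals $\int(p^*-f)_+$, which is therefore at most $2\xi+\frac1K\sum_k\mathrm{TV}(P_k,P^*)$. ∎

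## C Section 5 details

We prove Proposition 14. We use the stable histogram (Korolova et al., 2009) in the following form. For $\delta\le1/4$ there are an integer $J=\Theta(\log(1/\delta))$ and a $(1,\delta)$-DP algorithm Hist that takes a list of votes and abstentions over any domain. If at least $J$ votes are cast and they all agree, Hist returns their common value with probability at least $1-\delta$.

### C.1 Joint privacy does not suffice

*The problem.* A user is a triple $(x,v,s)$ with context $x\in\mathbb N$, label $v\in\mathbb N^x$ and secret $s\in\mathbb N$. An action is a pair $(f,g)$, where $f$ maps contexts to labels and $g\in\mathbb N$. The learner always observes $(x,v)$, and it also observes $s$ if $f(x)=v$. The user sees $(f(x),g)$. The loss is $\mathbb I(g\ne s)$.

There is one scenario for each $\theta\in\mathbb N^{\mathbb N}$ and $s\in\mathbb N$. It allows all distributions over users of the form $(x,\theta_{1:x},s)$. Its benchmark is $0$, which is attained by any action with $g=s$.

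*A jointly private learner.* Use $4J$ groups of $4J$ users. In each group, play a fixed action on every user but the last. On the last user play $(f,1)$, where $f(x)$ is the result of Hist on the following votes. Each earlier member of the group votes for the length-$x$ prefix of their label, and abstains if the label is too short.

The group then votes for the secret of its last user if that secret was revealed, and abstains otherwise. The learner outputs a fixed policy together with the result $g$ of Hist on the group votes.

A user who is not last in their group affects the other users and the output only through one evaluation of Hist. A user who is last affects them only through one vote in the final call. The learner is therefore $(1,\delta)$-jointly DP.

By exchangeability, with probability at least $3/4$, at least $J$ earlier members of a group have a context at least as large as that of its last member. Each group thus votes for $s$ with probability at least $1/2$, independently of the others. By Hoeffding's inequality, the risk is at most $e^{-J/2}+\delta$. Since $m=16J^2$, both the risk and $m^2\delta$ tend to $0$ with $\delta$.

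*The lower bound.* Draw $s,\theta_1,\dots,\theta_T$ independently and uniformly from $[T^2]$, and let $z_t=(t,\theta_{1:t},s)$. Consider the modified game in which $s$ is never revealed. In that game, the action in round $t$ is independent of $(\theta_t,s)$. So with probability at least $1-2/T$, the algorithm never guesses a label and never guesses the secret. On this event the two games coincide and the total loss is $T$. Some fixed sequence therefore forces regret at least $T-2$. ∎

### C.2 Adaptive adversaries cannot be handled

*The problem.* A user is a pair $(\theta,F)$, where $\theta$ is a real polynomial and $F\subset[0,1]$ is a finite set of revoked keys. An action is a pair $(k,g)\in[0,1]\times\mathbb R$, and the observation is $\theta(k)$. The loss is $0$ if $g=\theta(k)$ and $k\notin F$, and it is $1$ otherwise. There is one scenario for each $\theta$. It allows all distributions over users with that polynomial, and its benchmark is $0$.

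*A private learner.* Draw $k$ uniformly from $[0,1]$ and play $(k,0)$ for $J$ rounds. Output $(k,g)$, where $g$ is the result of Hist on the observations. The whole trace is $(1,\delta)$-DP. An independent user has revoked $k$ with probability zero, so the risk is at most $\delta$. Since $J^2\delta\to0$, the problem is privately learnable.

*The lower bound.* Let $\theta$ have degree $T$ and independent standard Gaussian coefficients. In round $t$, the adversary revokes all keys played in earlier rounds. A repeated key then incurs loss $1$.

Evaluations at $T$ or fewer distinct points are linearly independent functionals of $\theta$. So at a new key $k$, the conditional law of $\theta(k)$ given the past is a nondegenerate Gaussian, and the loss is again $1$ almost surely. Hence some fixed $\theta$ forces total loss $T$ almost surely. For any key $k$ that is never played, the action $(k,\theta(k))$ has total loss $0$. ∎
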